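# The sharp sieve dimension for central limit theorems in semimartingale regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares sieve estimators of the coefficient functions in a regression model for semimartingales, based on $n$ replicates and $d_n\to\infty$ basis functions per coefficient. Under moment and nonsingularity conditions, linear functionals of the estimator, centred at a population projection, are asymptotically normal for every orthonormal basis whenever $d_n=O(n)$. The earlier condition was $d_n=o(n^{1/2})$. Convergence of the integrated estimator as a process is proved in two settings: for every basis under a further moment condition on the noise, and for the Fourier, Walsh and Haar bases, with jumps allowed, when the second moments of the covariates have mild regularity in time. In the second setting, convergence about the true integrated coefficients holds in all such models, with no smoothness of the coefficients, if and only if $d_n$ is of exact order $n$.

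*Key words and phrases:* semimartingale regression, method of sieves, functional central limit theorem, additive risk model, Skorohod integral.

## 1. Introduction

We continue the study, begun by McKeague (1986a, b), of the model

$$X(t)=X(0)+\int_0^t Y(s)'\alpha(s)\,ds+M(t),\qquad t\in[0,1].\tag{1.1}$$

Here $M$ is a square integrable martingale, $Y$ is a predictable $\mathbb R^p$-valued process and $\alpha$ is an unknown deterministic function. From $n$ replicates of $(X,Y)$ one fits $d_n$ orthogonal series terms to each coordinate of $\alpha$ by least squares. Write $\hat\alpha$ for the result, and put

$$\hat A(t)=\int_0^t\hat\alpha(s)\,ds,\qquad A(t)=\int_0^t\alpha(s)\,ds.$$

The limit theorems of McKeague (1986b, Theorems 2.1 and 2.5) require $d_n=o(n^{1/2})$, a rate of approximation for $\alpha$, and normalized cross moments of the covariates below $1/(p-1)$. His functional limit theorem also requires $M$ to be continuous.

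Our purpose is to find the exact range of $d_n$. Under his moment conditions and uniform nonsingularity of $EY(t)Y(t)'$, we prove asymptotic normality about a population projection for all $d_n\to\infty$ with $d_n=O(n)$. No approximation rate is needed. Functional convergence holds in the same range under either of two further conditions, one of which allows jumps. For the usual bases, every faster growth of $d_n$ fails in some model with Brownian noise and a bounded continuous covariate. When $d_n\asymp n$, the Fourier, Walsh and Haar sieves may be centred at $A$ itself without smoothness of $\alpha$, provided $EY(t)Y(t)'$ is, for example, of bounded variation. No other order of growth has this property.

Later distribution theory has mostly concerned the counting process version of (1.1), due to Aalen (1980). McKeague (1988a) and Huffer and McKeague (1991) treat Aalen's unsmoothed estimator and its weighted versions, and McKeague (1988b) treats grouped data by histogram sieves. For projection estimators in diffusion models, Comte and Genon-Catalot (2024) give risk bounds. We know of no earlier determination of the admissible dimensions in (1.1).

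There are parallel results for series regression with one response per individual, which do not cover (1.1). Donald and Newey (1994), Belloni et al. (2015), Chen and Christensen (2015) and Newey and Robins (2018) all work with $d_n/n\to0$. Two ideas from that literature appear below. Newey (1994) showed that the bias of a linear functional is a product of two approximation errors. Newey and Robins (2018) discuss the bias caused by using the same observation twice. In our model that bias takes the form of the trace term relating the Ogawa and Skorohod integrals; see Nualart and Zakai (1986).

Section 2 states the limit theorems, and Section 3 shows that the conditions on $d_n$ cannot be relaxed. The proofs are in Section 4, with two auxiliary facts in an Appendix.

## 2. Asymptotic distributions

Let $(X_i,Y_i,M_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,M)$. Filtrations satisfy the usual conditions. Let $\mathcal H=L^2([0,1];\mathbb R^p)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The Euclidean norm of a vector or matrix is $|\cdot|$.

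For each $j\le p$ fix an orthonormal basis $(\phi_{jr},r\ge1)$ of $L^2[0,1]$. Throughout, $d=d_n\to\infty$. Let $V_n\subset\mathcal H$ consist of the functions whose $j$th coordinate lies in $\operatorname{span}(\phi_{j1},\dots,\phi_{jd})$ for each $j$, and let $P=P_n$ be the orthogonal projection onto $V_n$. Put

$$K(t)=EY(t)Y(t)',\qquad L(t)=K(t)^{-1},\qquad \hat K(t)=\frac1n\sum_{i=1}^nY_i(t)Y_i(t)'.$$

The sieve estimator is the solution $\hat\alpha\in V_n$ of

$$\int_0^1v'\hat K\hat\alpha\,dt=\frac1n\sum_{i=1}^n\int_0^1v'Y_i\,dX_i\qquad\text{for all }v\in V_n.\tag{2.1}$$

It may be defined arbitrarily when this system is singular. For $f\in\mathcal H$, let $f^{[n]}$ be the projection of $f$ onto $V_n$ in the inner product $\langle f,Kg\rangle$. Put $A^{[n]}(t)=\int_0^t\alpha^{[n]}ds$.

Our basic assumptions are these.

**(C1)** $\alpha\in\mathcal H$.

**(C2)** $\sup_tE|Y(t)|^4<\infty$.

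**(C3)** For some $\kappa>0$, $K(t)\ge\kappa I$ for all $t$.

**(C4)** The function $t\mapsto E\int_0^t|Y|^2d\langle M\rangle$ is Lipschitz.

Conditions (C1), (C2) and (C4) are (A1), (A2) and (A5) of McKeague (1986b). His (A3) and (A4) imply (C3) by diagonal dominance.

**Theorem 2.1.** *Assume (C1)–(C4) and $d_n=O(n)$. Then, for any bases and every $h\in\mathcal H$,*

$$\sqrt n\,\langle h,\hat\alpha-\alpha^{[n]}\rangle=\frac1{\sqrt n}\sum_{i=1}^n\int_0^1(Lh)'Y_i\,dM_i+o_p(1)\ \xrightarrow{\mathcal D}\ N(0,\sigma^2),\tag{2.2}$$

*where $\sigma^2=E\int_0^1(h'LY)^2d\langle M\rangle$. The same normal limit holds with $\alpha$ in place of $\alpha^{[n]}$ if and only if*

$$\sqrt n\,\big\langle Lh-(Lh)^{[n]},\,K(\alpha-\alpha^{[n]})\big\rangle\to0.\tag{2.3}$$

The expansion in (2.2) also gives joint convergence for finitely many $h$.

For convergence of processes we use one of two further conditions.

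**(C5)** For some $q>2$ and $C<\infty$, $E\big|\int_0^1f'Y\,dM\big|^q\le C\|f\|^q$ for all $f\in\mathcal H$.

By the Burkholder–Davis–Gundy and Minkowski inequalities, (C5) holds if $M$ is continuous, $\langle M\rangle$ is absolutely continuous and $\sup_tE(|Y(t)|^2d\langle M\rangle_t/dt)^{q/2}<\infty$. Theorem 2.5 of McKeague (1986b) assumes this with $q=4$.

For the other condition, extend functions periodically and put $\omega(f,\delta)=\sup_{|x|\le\delta}\|f(\cdot+x)-f\|$.

**(C6)** $\omega(K_{jk},\delta)=O(\delta^{1/2})$ for all $j,k$.

This holds if $K$ is of bounded variation on $[0,1]$, or is Lipschitz of order $\frac12$ there.

Call a basis $(\phi_r)$ *regular* if there is a constant $C_1$ such that the following hold for every $d$.

**(R1)** $\sum_{r\le d}\phi_r(t)^2\le C_1d$ for all $t$.

**(R2)** If $|f|\le1$ and $\omega(f,\delta)\le\delta^{1/2}$ for all $\delta$, then some $v\in\operatorname{span}(\phi_1,\dots,\phi_d)$ satisfies $|v|\le C_1$ and $\|f-v\|\le C_1d^{-1/2}$.

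The Fourier, Walsh–Paley and Haar bases are regular (Lemma 4.3).

Let $Z$ be the continuous, centred, $\mathbb R^p$-valued Gaussian martingale with

$$EZ(t)Z(t)'=G(t)=E\int_0^tLYY'L\,d\langle M\rangle.$$

**Theorem 2.2.** *Assume (C1)–(C4), $d_n=O(n)$, and one of the following:*

*(a) (C5) holds, the bases being arbitrary;*

*(b) (C6) holds and the bases are regular.*

*Then $\sqrt n(\hat A-A^{[n]})\xrightarrow{\mathcal D}Z$ in $C([0,1];\mathbb R^p)$.*

Case (b) asks nothing of $M$ beyond (C4). In the counting process model, (C4) follows from (C2) when $\alpha$ is bounded.

**Corollary 2.3.** *In Theorem 2.2, $A^{[n]}$ may be replaced by $A$ if $n\|\alpha-P\alpha\|^2\to0$. In case (b) it suffices that*

$$\frac n{d_n}\,\|\alpha-P\alpha\|^2\to0.\tag{2.4}$$

*In particular, in case (b) with $d_n\asymp n$, $\sqrt n(\hat A-A)\xrightarrow{\mathcal D}Z$ with no further condition on $\alpha$.*

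For the Walsh sieve and Lipschitz $\alpha$, (2.4) holds as soon as $d_n/n^{1/3}\to\infty$. The corresponding condition (S2) of McKeague (1986b) is in general incompatible with $d_n=o(n^{1/2})$ for that sieve.

**The choice of centring.** McKeague (1986b) centres the $j$th coordinate at the projection of $\alpha_j$ in $L^2(K_{jj}(t)dt)$. This equals our centring when $K$ is diagonal, and so when $p=1$. Under his condition (S2), namely $n\|\alpha-P\alpha\|^2\to0$, the difference is negligible. Under his weaker condition (S1), namely $d_n\|\alpha-P\alpha\|^2\to0$, the coordinatewise centring can fail.

To see this, take $p=2$, Brownian noise, the Fourier basis and bounded covariates with $K_{11}=K_{22}=1$ and $K_{12}=g$. Here $g=c\sum_{r\ge2}r^{-2}\phi_r$, with $c>0$ so small that $|g|\le\frac12$. Let $\alpha=(0,g)'$ and $h=(1,g)'$. Then $Lh=(1,0)'\in V_n$, so (2.3) holds. The coordinatewise centring is $P\alpha$, and $\langle h,\alpha-P\alpha\rangle\asymp d^{-3}$. For $d_n=\lfloor n^{1/7}\rfloor$, (S1) holds but $\sqrt n\,d_n^{-3}\to\infty$. Thus for $p\ge2$ Theorem 2.1 corrects the earlier statement as well as extending it.

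**Confidence bands.** When $d_n\asymp n$, $\hat\alpha$ need not be consistent in $\mathcal H$, so it should not be used to estimate $G$. We use the customary estimator based on quadratic variation. Put

$$\hat L=(\hat K+n^{-1}I)^{-1},\qquad \hat G(t)=\frac1n\sum_{i=1}^n\int_0^t\hat LY_iY_i'\hat L\,d[X_i].$$

**Proposition 2.4.** *Under (C1)–(C4), $\sup_t|\hat G(t)-G(t)|\to0$ in probability.*

Suppose Corollary 2.3 applies and $G_{jj}(1)>0$. Then $\hat A_j(t)\pm c_\beta\{\hat G_{jj}(1)/n\}^{1/2}$ is an asymptotic level $1-\beta$ band for $A_j$. Here $c_\beta$ is the upper $\beta$ quantile of $\sup_{t\le1}|W(t)|$ for a standard Wiener process $W$.

## 3. Necessity of the conditions on the dimension

The next two results have $p=1$. The first shows that $d_n=O(n)$ cannot be weakened in Theorems 2.1 and 2.2, even when there is no approximation error.

**Theorem 3.1.** *Let the basis satisfy (R1), and suppose $\limsup d_n/n=\infty$. There is a model with $\alpha=0$, $M$ a standard Wiener process, and a continuous adapted covariate satisfying $\frac12\le Y^2\le\frac32$ and $EY^2(t)\equiv1$, in which*

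$$\sqrt n\,\hat A(1)\to-\infty\quad\text{in probability along a subsequence.}$$

*This model satisfies (C1)–(C6).*

**Theorem 3.2.** *Let the basis be arbitrary, and suppose $\liminf d_n/n=0$. In the model with $Y\equiv1$ and $M$ a standard Wiener process, there is an $\alpha\in L^2[0,1]$ for which $\sqrt n\sup_t|\hat A(t)-A(t)|$ is not tight.*

Combining these with Corollary 2.3 gives the following characterization.

**Corollary 3.3.** *Fix a regular basis, used for every coordinate, and a sequence $d_n\to\infty$. Then $\sqrt n(\hat A-A)\xrightarrow{\mathcal D}Z$ in every model satisfying (C1)–(C4) and (C6) if and only if*

$$0<\liminf d_n/n\le\limsup d_n/n<\infty.$$

This is a statement about the whole class of models. A particular model may allow a wider range.

## 4. Proofs of Theorems

**Notation.** The letters $C,c$ denote positive constants that do not depend on $n$. The copies are realized on a product of filtered spaces. Put

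$$S_i(t)=\int_0^tY_i\,dM_i,\qquad N=n^{-1/2}\sum_iS_i,\qquad \Delta_i=Y_iY_i'-K,\qquad \Delta=\hat K-K,$$

and let $k(s)=\sum_j\sum_{r\le d}\phi_{jr}(s)^2$. Then $\int_0^1k=pd$, and $|v(s)|^2\le k(s)\|v\|^2$ for $v\in V_n$.

Define $\xi_i\in V_n$ by $\langle v,\xi_i\rangle=\int_0^1v'dS_i$ for $v\in V_n$. A bar denotes an average over $i$.

Matrix functions act on $\mathcal H$ by multiplication. The operator $\Delta P$ has finite rank, and $P\Delta$ denotes its adjoint. By (C2) and (C4), for deterministic $f\in\mathcal H$,

$$E\|\sqrt n\Delta f\|^2+E\Big(\int_0^1f'dN\Big)^2\le C\|f\|^2,\qquad E\|\Delta P\|_{HS}^2+E\|\bar\xi\|^2\le\frac{Cd}n.\tag{4.1}$$

The second bound follows by summing the first over an orthonormal basis of $V_n$. Here $HS$ indicates the Hilbert–Schmidt norm.

Let $R=(PKP)^{-1}P$, the inverse being taken on $V_n$. Then $R$ is self-adjoint, $\|R\|\le1/\kappa$, and $f^{[n]}=RKf$. Since $K$ is bounded above and below,

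$$\|f-f^{[n]}\|\le C\|f-Pf\|\to0,\qquad Rh=(Lh)^{[n]}\to Lh.\tag{4.2}$$

Let $\Omega_n$ be the event that $\langle v,\hat Kv\rangle\ge(\kappa/4)\|v\|^2$ for all $v\in V_n$. Put $\hat R=(P\hat KP)^{-1}P$ on $\Omega_n$ and $\hat R=0$ elsewhere. Thus $\|\hat R\|\le4/\kappa$.

The first lemma bounds the Gram matrix from below without requiring it to be close to its mean. That the lower tail behaves better than the upper tail is familiar from random matrix theory; see Oliveira (2016).

**Lemma 4.1.** *Under (C2) and (C3),*

$$\sup_s\Pr\{\lambda_{\min}(\hat K(s))<\kappa/2\}\le Ce^{-cn},\qquad \Pr(\Omega_n^c)\le Cde^{-cn}.$$

*Proof.* By (C2) there is a $T$ such that $E[Y(s)Y(s)'1\{|Y(s)|\le T\}]\ge(3\kappa/4)I$ for all $s$. The matrix $\hat K(s)$ dominates the average of the truncated matrices. Hoeffding's inequality, applied to each entry of that average, gives the first bound.

Let $F=\{s:\lambda_{\min}(\hat K(s))<\kappa/2\}$. For $v\in V_n$,

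$$\langle v,\hat Kv\rangle\ge\frac\kappa2\int_{F^c}|v|^2\ge\frac\kappa2\Big(1-\int_Fk\Big)\|v\|^2.$$

Since $E\int_Fk\le Cde^{-cn}$, Markov's inequality gives the second bound. □

**Proof of Theorem 2.1.** By Lemma 4.1 we may work on $\Omega_n$. Let $e=\alpha-\alpha^{[n]}$, so that $PKe=0$. Equation (2.1) gives

$$\hat\alpha-\alpha^{[n]}=b+\hat R\Delta e,\qquad b=\hat R\bar\xi.\tag{4.3}$$

By (4.1) and (4.2), $\|\hat R\Delta e\|=o_p(n^{-1/2})$. Since $d=O(n)$, we also have $\|b\|=O_p(1)$.

From $P\hat Kb=\bar\xi$ we get $b=R\bar\xi-R\Delta b$. Therefore

$$\sqrt n\,\langle h,b\rangle=\int_0^1(Rh)'dN-Q_n(h),\qquad Q_n(h)=\langle\sqrt n\Delta Rh,b\rangle.\tag{4.4}$$

Both terms on the right are $O_p(1)$ by (4.1). Hence

$$\langle g,b\rangle\to0\quad\text{in probability for every fixed }g\in\mathcal H.\tag{4.5}$$

We now use (4.5) to improve the bound on $Q_n(h)$. Put $\zeta_n=\sqrt n\Delta Lh$. By (4.1) and (4.2), $Q_n(h)=\langle\zeta_n,b\rangle+o_p(1)$. Let $\Pi_l$ be the projection onto the first $l$ members of a fixed orthonormal basis of $\mathcal H$. For fixed $l$, (4.5) and $\|\zeta_n\|=O_p(1)$ give $\langle\Pi_l\zeta_n,b\rangle\to0$ in probability. Moreover,

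$$E\|(I-\Pi_l)\zeta_n\|^2=E\|(I-\Pi_l)\Delta_1Lh\|^2.$$

The right side does not depend on $n$ and tends to zero as $l\to\infty$. Since $\|b\|=O_p(1)$, it follows that $Q_n(h)\to0$ in probability.

By (4.1) and (4.2) we may replace $Rh$ by $Lh$ in the stochastic integral in (4.4). The central limit theorem for i.i.d. variables now gives (2.2). Finally, $PKe=0$ implies

$$\langle h,e\rangle=\langle Lh-Rh,Ke\rangle,\tag{4.6}$$

which proves the assertion about (2.3). □

**Proof of Theorem 2.2.** Theorem 2.1 gives convergence of the finite dimensional distributions, so it remains to prove tightness of each coordinate. Fix $j$, and let $h_t$ be $1_{[0,t]}$ times the $j$th unit vector. Put $z_i=R\xi_i$. By (4.3) and (4.4), uniformly in $t$,

$$\sqrt n(\hat A_j-A_j^{[n]})(t)=U_n(t)-Q_n(h_t)+o_p(1),$$

where

$$U_n(t)=\int_0^1(Rh_t)'dN=\sqrt n\langle h_t,\bar z\rangle.$$

We know that $Q_n(h_t)\to0$ in probability for each $t$. It therefore suffices to show that $U_n$ is tight and that $t\mapsto Q_n(h_t)$ is asymptotically equicontinuous in probability.

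*Case (a), the linear term.* The Marcinkiewicz–Zygmund inequality and (C5) give

$$E|U_n(t)-U_n(s)|^q\le C|t-s|^{q/2}.$$

Since $q>2$ and $U_n(0)=0$, Kolmogorov's criterion gives tightness.

*Case (a), the remainder.* We first show, by the dyadic argument of Rademacher and Menshov, that

$$\Theta_n:=\sup_t\|\sqrt n\Delta Rh_t\|=O_p(\log n).\tag{4.7}$$

Let $l_0$ be the least integer with $2^{l_0}\ge d$. Each $[0,t]$ is a union of at most one dyadic interval of each level $l\le l_0$ and one interval of length at most $2^{-l_0}$. At a given level, the maximum of $\|\sqrt n\Delta R(h_v-h_u)\|^2$ over the dyadic intervals $(u,v]$ is at most the corresponding sum. By (4.1) that sum has expectation at most $C$. The last interval contributes at most $C2^{-l_0/2}\sqrt n\|\Delta P\|_{HS}$, which has bounded second moment. Summing over levels proves (4.7).

Each coordinate of $z_i(s)$ has the form $\int f'dS_i$, with $f$ deterministic and $\|f\|^2\le Ck(s)$. Hence $Ez_i(s)=0$, and (C5) gives

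$$E|z_i(s)|^q\le Ck(s)^{q/2},\qquad E|\bar z(s)|^q\le C\{k(s)/n\}^{q/2}.\tag{4.8}$$

Write

$$\Delta(s)\bar z(s)=\frac1{n^2}\sum_{i\ne l}\Delta_i(s)z_l(s)+\frac1{n^2}\sum_i\Delta_i(s)z_i(s)=:H_1(s)+\frac1nH_2(s).$$

Terms of $H_1$ with different unordered index pairs are orthogonal, so $E|H_1(s)|^2\le Ck(s)/n^2$.

Define $a\in(1,2)$ by $1/a=1/2+1/q$. By Hölder's inequality, $E|\Delta_1(s)z_1(s)|^a\le Ck(s)^{a/2}$. In particular $|EH_2(s)|\le C_0k(s)^{1/2}$ for a constant $C_0$. The von Bahr–Esseen inequality gives

$$E|H_2(s)-EH_2(s)|^a\le Cn^{1-a}k(s)^{a/2}.$$

Consider the random set

$$B=\big\{s:\ |\Delta(s)|>n^{-1/4}\ \text{ or }\ |H_2(s)|>(C_0+1)k(s)^{1/2}\big\}.$$

Markov's inequality gives $\sup_s\Pr(s\in B)\le C(n^{-1/2}+n^{1-a})$. By (4.8), Hölder's inequality and $\int k=O(n)$, there is a $\gamma\in(0,\frac14)$ with

$$\|1_B\bar z\|=O_p(n^{-\gamma}).$$

On $\Omega_n$ we have $b=\bar z-\hat R\Delta\bar z$. By (4.1),

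$$\|P\Delta\bar z\|\le n^{-1/4}\|\bar z\|+\|\Delta P\|_{HS}\|1_B\bar z\|=O_p(n^{-\gamma}).$$

Thus $\|b-1_{B^c}\bar z\|=O_p(n^{-\gamma})$. Put $y_n=\sqrt n\,1_{B^c}\Delta\bar z$. The bounds on $H_1$ and $H_2$ give $E\|y_n\|^2\le Cd/n\le C$. By (4.7),

$$\sup_t|Q_n(h_t)-\langle h_t,Ry_n\rangle|\le\Theta_n\|b-1_{B^c}\bar z\|=o_p(1).$$

Since $|\langle h_t-h_s,Ry_n\rangle|\le C|t-s|^{1/2}\|y_n\|$, equicontinuity follows.

*Case (b), approximation.* Put $r_t=Rh_t-Lh_t$. We claim that

$$\sup_t\|r_t\|^2\le C/d,\qquad \sup_t\|r_t\|_\infty\le C.\tag{4.9}$$

By (C3), $|L(s)-L(s')|\le C|K(s)-K(s')|$. So (C6) shows that $Lh_t$ is bounded and $\omega(Lh_t,\delta)\le C\delta^{1/2}$, uniformly in $t$. By (R2) there is a $v_t\in V_n$ with $\|v_t\|_\infty\le C$ and $\|Lh_t-v_t\|\le Cd^{-1/2}$. The first bound in (4.9) now follows from (4.2). The function $Rh_t-v_t$ lies in $V_n$ and has norm at most $Cd^{-1/2}$, so it is uniformly bounded by (R1). This gives the second bound.

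*Case (b), the remainder.* Split $\Delta=\Delta^{\le}+\Delta^{>}$, where the two parts are the centred averages of $Y_iY_i'1\{|Y_i|\le T\}$ and of $Y_iY_i'1\{|Y_i|>T\}$. Then

$$E\int_0^1|\sqrt n\Delta^{\le}|^4ds\le C_T,\qquad E\int_0^1|\sqrt n\Delta^{>}|^2ds\le\epsilon_T:=\int_0^1E|Y|^41\{|Y|>T\}\,ds,$$

and $\epsilon_T\to0$ as $T\to\infty$. For $|t-s|\le\delta$, the function $f=R(h_t-h_s)$ satisfies $\|f\|_\infty\le C$ and $\|f\|\le C\delta^{1/2}$. Hence $\|f\|_{L^4}\le C\delta^{1/4}$. By Hölder's inequality,

$$E\sup_{|t-s|\le\delta}\|\sqrt n\Delta R(h_t-h_s)\|\le CC_T^{1/4}\delta^{1/4}+C\epsilon_T^{1/2}.$$

Let $\delta\to0$ and then $T\to\infty$. Since $\|b\|=O_p(1)$, equicontinuity follows.

*Case (b), the linear term.* Let $Z_n(t)=\int_0^tL\,dN$. We use the martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4). It gives $Z_n\to Z$ weakly in the Skorohod topology if the expected largest jump tends to zero and $[Z_n](t)\to G(t)$ in probability for each $t$.

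By (C4) the independent martingales $S_i$ have no fixed times of discontinuity. They therefore have no common jumps, and their cross variations vanish. The law of large numbers gives $[Z_n](t)\to G(t)$. The squared largest jump has expectation at most $Cn^{-1}E\max_{i\le n}\operatorname{tr}[S_i](1)$, which tends to zero by integrability. Thus $Z_n\to Z$, and it suffices to prove

$$\sup_t|U_n(t)-Z_{nj}(t)|\to0\quad\text{in probability.}\tag{4.10}$$

Fix an integer $\Lambda$ and let $t_l=l/(\Lambda d)$, $0\le l\le\Lambda d$. The largest oscillation of $U_n$ over a grid cell is at most $(n/\Lambda d)^{1/2}\|\bar z\|$, which has second moment at most $C/\Lambda$. The largest oscillation of $Z_{nj}$ over a cell tends to zero in probability, because $Z$ is continuous. Since $\Lambda$ is arbitrary, (4.10) will follow if, for each fixed $\Lambda$,

$$\max_l\Big|\int_0^1r_{t_l}'\,dN\Big|\to0\quad\text{in probability.}\tag{4.11}$$

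For a square integrable martingale $\mu$ starting at zero, let $\nu_\mu$ be the measure with $\nu_\mu[0,t]=E|\mu(t)|^2$. Then $E(\int f'd\mu)^2\le\int|f|^2d\nu_\mu$ for deterministic $f$. Write $S=\int Y\,dM$, and let $\lambda$ be Lebesgue measure. By (C4), $\nu_S\le C\lambda$.

Given $\epsilon>0$, choose a bounded martingale $\mu$, starting at zero, with $E|S(1)-\mu(1)|^2\le\epsilon$. It is obtained by conditioning a bounded approximation to $S(1)$ and subtracting the initial value. The Hahn decomposition gives a deterministic Borel set $F$ such that $\nu_{S-\mu}\le\lambda$ on $F$ and $\lambda\le\nu_{S-\mu}$ on $F^c$. In particular $\lambda(F^c)\le\epsilon$. Define

$$S^{(1)}=\int1_F\,d\mu,\qquad S^{(2)}=S-S^{(1)}=\int1_F\,d(S-\mu)+\int1_{F^c}\,dS.$$

With $C$ independent of $\epsilon$,

$$\nu_{S^{(1)}}+\nu_{S^{(2)}}\le C\lambda,\qquad \nu_{S^{(2)}}[0,1]\le C\epsilon.\tag{4.12}$$

Let $N=N^{(1)}+N^{(2)}$ be the corresponding decomposition of $N$.

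By (4.9) and (4.12), $\int r_t'dS^{(1)}$ has variance at most $C/d$. Since $\mu$ is bounded, the Burkholder–Davis–Gundy inequalities and (4.9) bound its sixth moment by a constant $C_\epsilon$. Rosenthal's inequality then gives

$$E\max_l\Big|\int r_{t_l}'dN^{(1)}\Big|^6\le C_\epsilon\Lambda d\,(d^{-3}+n^{-2})\to0.$$

For $N^{(2)}$ we have $\nu_{N^{(2)}}=\nu_{S^{(2)}}$. Bound the maximum over $l$ by the $\ell^4$ norm, and apply Lemma 4.2 to each coordinate of $N^{(2)}$. With the Cauchy–Schwarz inequality, (4.9) and (4.12), this gives

$$E\max_l\Big|\int r_{t_l}'dN^{(2)}\Big|^2\le C\int\Big(\sum_l|r_{t_l}|^4\Big)^{1/2}d\nu_{S^{(2)}}\le C\epsilon^{1/2}\Big(\sum_l\int_0^1|r_{t_l}|^4ds\Big)^{1/2}\le C(\epsilon\Lambda)^{1/2}.$$

Letting $n\to\infty$ and then $\epsilon\to0$ proves (4.11). □

**Proof of Corollary 2.3.** By (4.2), $\sup_t|A(t)-A^{[n]}(t)|\le C\|\alpha-P\alpha\|$. In case (b), (4.6) and (4.9) improve this bound to $Cd^{-1/2}\|\alpha-P\alpha\|$. The last assertion follows because $\|\alpha-P\alpha\|\to0$. □

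**Proof of Proposition 2.4.** We have $[X_i]=[M_i]$. If $\hat L$ is replaced by $L$, uniform convergence follows from the law of large numbers, since each function $x'G(\cdot)x$ is continuous and nondecreasing. By the Cauchy–Schwarz inequality and exchangeability, it remains to show that

$$E\int_0^1|\hat L-L|^2|Y_1|^2\,d[M_1]\to0.\tag{4.13}$$

Condition on the first copy. For each $s$, $\hat L(s)\to L(s)$ in conditional probability. Lemma 4.1, applied to the other $n-1$ copies, shows that $|\hat L(s)|\le C$ outside an event of conditional probability at most $Ce^{-cn}$. On that event $|\hat L(s)|\le Cn$. Hence the conditional expectation of $|\hat L(s)-L(s)|^2$ is uniformly bounded and tends to zero for each $s$. Dominated convergence gives (4.13). □

**Proof of Theorem 3.1.** Inner products and norms of kernels are taken in $L^2([0,1]^2)$. Put

$$\pi_n(s,t)=d^{-1/2}\sum_{r\le d}\phi_r(s)\phi_r(t).$$

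This kernel is symmetric and has norm one, and $\int\pi_n(s,t)^2ds\le C_1$ by (R1). Its coefficients in the product basis are at most $d^{-1/2}$, so $\pi_n\to0$ weakly.

*Construction of the covariate.* Let $g$ be a smooth kernel with $\sup_t\int g(s,t)^2ds\le C_1$. For a Wiener process $W$ define

$$\eta_g(t)=\int_0^tg(s,t)\,dW(s),\qquad Y_g(t)=\{1+\tfrac12\tanh\eta_g(t)\}^{1/2}.$$

Integration by parts shows that $Y_g$ has continuous paths. It is adapted, $\frac12\le Y_g^2\le\frac32$, and $EY_g^2(t)=1$ by symmetry. Put

$$\gamma_g(s,t)=\tfrac12\operatorname{sech}^2(\eta_g(t))\,g(s,t)1\{s<t\},\qquad \Gamma_g(s,t)=Y_g(s)\gamma_g(s,t).$$

Both are bounded in absolute value by $|g|$. Since $\operatorname{Var}\eta_g(t)\le C_1$,

$$E\Gamma_g(s,t)=a_g(s,t)\,g(s,t)1\{s<t\},\qquad c_0\le a_g\le1,$$

where $c_0>0$ depends only on $C_1$.

Extend $\pi_n$ by zero and convolve it with a narrow smooth probability density. This produces a smooth kernel $g_n$ with $\sup_t\int g_n^2ds\le C_1$ and $\|g_n-\pi_n\|\le c_0/4$. As $\iint_{s<t}\pi_n^2=\frac12$,

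$$\langle\pi_n,E\Gamma_{g_n}\rangle\ge c_0/4.\tag{4.14}$$

Choose $\theta\in(0,1)$ with $\sqrt{C_1}\,\theta/(1-\theta)\le c_0/16$. Put $\rho_m=(1-\theta)\theta^{m-1}$ and $\delta_n=n^{-1/2}+\|1-P_n1\|$, so that $\delta_n\to0$. Choose $n_1<n_2<\cdots$ recursively so that

$$\frac{d_{n_m}}{n_m}\ge\Big(\frac m{\rho_m}\Big)^2,\qquad \delta_{n_m}\le\frac{\rho_m}m,\qquad \Big|\Big\langle\pi_{n_m},\sum_{l<m}\rho_lE\Gamma_{g_{n_l}}\Big\rangle\Big|\le\frac{c_0\rho_m}{16}.\tag{4.15}$$

This is possible because $\limsup d_n/n=\infty$ and $\pi_n\to0$ weakly.

Let $J$ be $\mathcal F_0$-measurable and independent of $W$, with $\Pr(J=m)=\rho_m$. Take $X=M=W$ and $\alpha=0$. Let $Y,\gamma,\Gamma$ be the objects above for the kernel $g_{n_J}$. Conditions (C1)–(C6) hold, with $K\equiv1$.

In $\langle\pi_{n_m},E\Gamma\rangle$, the terms with $J>m$ contribute at most $\sqrt{C_1}\sum_{l>m}\rho_l\le c_0\rho_m/16$ in absolute value. Hence (4.14) and (4.15) give

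$$\langle\pi_{n_m},E\Gamma\rangle\ge c_0\rho_m/8.\tag{4.16}$$

*An exact formula for the estimator.* Here $\hat K\ge\frac12$, so $\Omega_n$ always occurs and $\|\hat R\|\le2$. Write $w=\hat R1=\sum_{r\le d}w_r\phi_r$. Then $\|w\|\le2$ and

$$n\hat A(1)=\sum_{r\le d}w_r\sum_i\int_0^1\phi_rY_i\,dW_i.$$

Condition on $J_1,\dots,J_n$. Let $D=(D^1,\dots,D^n)$ and $\delta$ be the Malliavin derivative and Skorohod integral for $(W_1,\dots,W_n)$. We use three facts from Nualart (2006, Section 1.3):

- $\delta$ coincides with the Itô integral on square integrable adapted processes.
- $\delta(Fu)=F\delta(u)-\langle DF,u\rangle$ for $F\in\mathbb D^{1,2}$ and $u\in\operatorname{Dom}\delta$, provided $Fu$ and the right side are square integrable.
- $E\delta(v)^2\le E\|v\|^2+E\|Dv\|^2$ for $v\in\mathbb D^{1,2}(L^2([0,1];\mathbb R^n))$.

The chain rule gives $D_s^i\hat K(t)=n^{-1}\gamma_i(s,t)$. The Gram matrix has eigenvalues in $[\frac12,\frac32]$, where inversion is smooth. So the $w_r$ are bounded elements of $\mathbb D^{1,2}$, and

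$$D_s^iw=-n^{-1}\hat R\{\gamma_i(s,\cdot)w\}.$$

Since $\sup_t\int\gamma_i(s,t)^2ds\le C_1$, we obtain $\sum_i\int\|D_s^iw\|^2ds\le C/n$.

Let $v=(wY_1,\dots,wY_n)$. Then $\|v\|^2\le Cn$. Also

$$D_s^iv_l(t)=Y_l(t)D_s^iw(t)+1\{i=l\}\frac{w(t)\gamma_i(s,t)}{2Y_i(t)},$$

so $\|Dv\|^2\le Cn$. The constants do not depend on $J_1,\dots,J_n$, and therefore $\delta(v)=O_p(\sqrt n)$. Applying the product rule with $F=w_r$ and $u=(\phi_rY_1,\dots,\phi_rY_n)$, and summing over $r$, gives

$$n\hat A(1)=\delta(v)-\iint\hat R(s,t)\,w(t)\,\bar\Gamma(s,t)\,ds\,dt,\tag{4.17}$$

where $\hat R(s,t)$ is the kernel of $\hat R$.

*The trace term.* The conditioning is now removed. Since $K\equiv1$, we have $\hat R-P=-\hat R\Delta P$. By (4.1),

$$\|\hat R-P\|_{HS}=O_p(\sqrt{d/n}),\qquad \|w-1\|=O_p(\delta_n).$$

Moreover $\sup_t\int\bar\Gamma(s,t)^2ds\le C_1$ and $E\|\bar\Gamma-E\Gamma\|^2\le C_1/n$. It follows that the kernel $w(t)\bar\Gamma(s,t)$ has bounded norm and differs from $E\Gamma$ by $O_p(\delta_n)$. The kernel of $P$ is $\sqrt d\,\pi_n$, so (4.17) becomes

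$$\sqrt n\,\hat A(1)=O_p(1)-\sqrt{d/n}\,\big\{\langle\pi_n,E\Gamma\rangle+O_p(\delta_n)\big\}.$$

Along $n=n_m$, (4.15) and (4.16) show that the expression in braces is at least $\rho_m\{c_0/8-o_p(1)\}$, while $\sqrt{d/n}\ge m/\rho_m$. The theorem follows. □

**Proof of Theorem 3.2.** Divide $[0,1]$ into $2d$ equal intervals. Their normalized indicators are orthonormal, so the squared norms of their projections under $P$ sum to at most $d$. Hence one interval $(u,v]$ satisfies $\|(I-P)1_{(u,v]}\|^2\ge1/(4d)$, and so

$$\sup_t\|(I-P)1_{[0,t]}\|\ge\frac1{4\sqrt d}.$$

The operator $\alpha\mapsto\sqrt n(A-A^{[n]})$ from $L^2[0,1]$ to $C[0,1]$ therefore has norm at least $\frac14\sqrt{n/d}$. By the uniform boundedness principle there are an $\alpha$ and deterministic points $t_n$ for which $\sqrt n|A(t_n)-A^{[n]}(t_n)|$ is unbounded. On the other hand, $\sqrt n\{\hat A(t_n)-A^{[n]}(t_n)\}$ is a centred normal variable with variance at most one. □

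## Appendix

The first lemma is a continuous time form of Nemirovski's inequality.

**Lemma 4.2.** *Let $\mu$ be a real square integrable martingale starting at zero, and let $f:[0,1]\to\mathbb R^m$ be bounded, Borel and deterministic. Then*

$$E\Big\|\int_0^1f\,d\mu\Big\|_{\ell^4}^2\le3\int_0^1\|f\|_{\ell^4}^2\,d\nu_\mu.$$

*Proof.* Let $\psi(x)=\|x\|_{\ell^4}^2$. Then

$$\psi(x+y)\le\psi(x)+\nabla\psi(x)'y+3\psi(y),$$

and $\nabla\psi$ has linear growth; see Dümbgen et al. (2010). For a step function $f$, apply this inequality to successive increments of the integral. The gradient terms have mean zero by the martingale property. The general case follows by approximation in $L^2(\nu_\mu)$. □

**Lemma 4.3.** *The Fourier basis $1,\sqrt2\cos2\pi t,\sqrt2\sin2\pi t,\dots$, the Walsh basis in Paley's ordering and the Haar basis are regular.*

*Proof.* Condition (R1) holds with constant $2$ in each case. Let $f$ be as in (R2).

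For the Fourier basis, let $v$ be the Fejér mean of $f$ of degree $\lfloor(d-1)/2\rfloor$. Then $|v|\le1$. On $[-\frac12,\frac12]$ the Fejér kernel is at most $C\min\{d,(dx^2)^{-1}\}$, so

$$\|f-v\|\le C\int_{-1/2}^{1/2}\min\{d,(dx^2)^{-1}\}\,|x|^{1/2}dx\le Cd^{-1/2}.$$

For the other two bases, let $2^l\le d<2^{l+1}$. The span of the first $d$ functions contains the function $v$ obtained by averaging $f$ over each dyadic interval $I$ of length $2^{-l}$. Again $|v|\le1$, and

$$\|f-v\|^2=2^{l-1}\sum_I\iint_{I\times I}\{f(s)-f(t)\}^2ds\,dt\le\omega(f,2^{-l})^2\le2/d.\qquad\square$$
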